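# A short proof that one-step ahead adaptive $D$-optimal design on a finite design space is asymptotically optimal

Claude

*Autonomous unpublished manuscript*

**Abstract** Pronzato (2010) proved that one-step ahead adaptive $D$-optimal design on a finite design space makes the least-squares estimator strongly consistent and drives the information matrix to the $D$-optimal matrix for the true parameters. We give a short, self-contained proof. By the Cauchy–Binet formula, the algorithm maximizes a polynomial with nonnegative coefficients in the replication numbers. Comparing coefficients shows that its choice is nearly the best one for the true parameters, however ill-conditioned the current design may be, and optimality follows by summing the increments of one scalar sequence. No eigenvalue bound, perturbation of inverse matrices or level-crossing argument is needed. The proof also covers maximum-likelihood estimation in Bernoulli trials.

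**Key words:** adaptive design, Cauchy–Binet formula, consistency, $D$-optimal design, Wynn algorithm

# 1 Introduction: background and problem statement

Suppose that observations at design points $x_1,\ldots,x_N$ of a finite set $\mathcal X$ provide, for a parameter vector $\theta\in\Theta\subset\mathbb R^p$, the information matrix

$$\mathrm A_N(\theta)=\sum_{k=1}^N \mathrm f_\theta(x_k)\mathrm f_\theta^\top(x_k)=\sum_{x\in\mathcal X} r_N(x)\,\mathrm f_\theta(x)\mathrm f_\theta^\top(x)\,.$$

Here the vectors $\mathrm f_\theta(x)\in\mathbb R^p$ are determined by the model and $r_N(x)$ counts the observations made at $x$. For a probability measure $\xi$ on $\mathcal X$ we write $\mathrm M(\xi,\theta)=\sum_x\xi(x)\,\mathrm f_\theta(x)\mathrm f_\theta^\top(x)$, so that $\mathrm A_N(\theta)=N\,\mathrm M(\xi_N,\theta)$ for the empirical measure $\xi_N=r_N/N$. A measure is $D$-optimal for $\theta$ when it maximizes $\det\mathrm M(\xi,\theta)$.

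For fixed $\theta$, Wynn (1970) showed that the optimum is approached by repeatedly adding the point that most increases the determinant. In a nonlinear model the relevant value of $\theta$ is the unknown true one, $\bar\theta$, and an adaptive design uses the latest estimate in its place. Estimates and design points then depend on each other. The main result of Pronzato (2010, Theorem 2) is that the estimator and the information matrix nevertheless converge to the right limits. His proof has three parts. An argument by contradiction, with generalized inverses and projectors, shows that $p$ points keep weights bounded away from zero. The law of the iterated logarithm then gives consistency. Finally, a perturbed version of Wynn's argument (his Lemma 3) gives optimality.

Freise, Gaffke and Schwabe (2021a,b) extended the theory to compact design spaces. They observed that a point of weight above $1/p$ is never selected, which shortens the first part considerably, and they treated the second part with martingales. Their optimality result rests on a lower bound for the smallest eigenvalue of the information matrix, obtained by an induction over subspaces. Li and Zhao (2024) studied maximum likelihood with a wider class of design criteria, under other regularity conditions. The shortest route to Pronzato's theorem that we know from this literature is to specialize the consistency proof of Freise et al. (2021b) to a finite set and then apply Pronzato's Lemma 3. On that route one must still extract $p$ points with weights bounded away from zero, deduce a uniform eigenvalue bound, use it to control the perturbation of $\mathrm M^{-1}(\xi_N,\theta)$, and follow $\log\det\mathrm M(\xi_N,\bar\theta)$ through its crossings of a level close to the optimum.

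The proof below contains none of these four steps. Its main point is that the effect of using an estimate in place of $\bar\theta$ can be read from the coefficients of a polynomial, and these coefficients do not depend on the design. We have not found this comparison in earlier work on adaptive design. The other ingredients are known, and their sources are given in Remark 1. Only textbook facts are used without proof. We do not revisit Pronzato's separate results on consistency under slowly growing information and on asymptotic normality, nor the more general settings just mentioned.

Sect. 2 puts the algorithm in polynomial form. The theorem is obtained in Sect. 3 for nonlinear regression and carried over to Bernoulli trials in Sect. 4. Sect. 5 evaluates the coefficients in three models. Three lemmas and the Bernoulli case are proved in the appendix.

# 2 One-step ahead adaptive $D$-optimal design in polynomial form

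The initial points $x_1,\ldots,x_p$ are assumed throughout to make $\mathrm A_p(\theta)$ non-singular for every $\theta\in\Theta$. They are therefore distinct, and $\mathrm A_N(\theta)$ is positive definite for all $N\ge p$. Given a current value $\hat\theta^N\in\Theta$, $N\geq p$, the algorithm selects

$$x_{N+1}\in\arg\max_{x\in\mathcal X}\ \mathrm f_{\hat\theta^N}^\top(x)\,\mathrm M^{-1}(\xi_N,\hat\theta^N)\,\mathrm f_{\hat\theta^N}(x)\,.\tag{1}$$

Let $P_N(\theta)=\det\mathrm A_N(\theta)$. One more observation at $x$ increases this determinant by

$$G_N(x,\theta)=\det[\mathrm A_N(\theta)+\mathrm f_\theta(x)\mathrm f_\theta^\top(x)]-P_N(\theta)=P_N(\theta)\,\mathrm f_\theta^\top(x)\mathrm A_N^{-1}(\theta)\mathrm f_\theta(x)\,.\tag{2}$$

Thus (1) says that $x_{N+1}$ maximizes the gain $G_N(\cdot,\hat\theta^N)$.

The letter $J$ always denotes a subset of $\mathcal X$ with exactly $p$ elements, and we set

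$$c_J(\theta)=\det\sum_{x\in J}\mathrm f_\theta(x)\mathrm f_\theta^\top(x)\ \ge 0\,.$$

Then

$$P_N(\theta)=\sum_J c_J(\theta)\prod_{z\in J}r_N(z)\,,\qquad G_N(x,\theta)=\sum_{J\ni x}c_J(\theta)\prod_{z\in J\setminus\{x\}}r_N(z)\,,\tag{3}$$

with empty products equal to 1. The first identity is the Cauchy–Binet formula. The second follows from it by increasing $r_N(x)$ by one and subtracting. All terms in (3) are nonnegative, and $\theta$ enters only through the finitely many coefficients $c_J(\theta)$.

# 3 Least-squares estimation in nonlinear regression

Let the observations be

$$Y_k=\eta(x_k,\bar\theta)+\varepsilon_k\,,\tag{4}$$

where the $\varepsilon_k$ are independent and identically distributed with mean zero and variance $\sigma^2<\infty$. The set $\Theta$ is compact and $\bar\theta$ is an interior point. Each $\eta(x,\cdot)$ is differentiable on $\Theta$, hence continuous and bounded, and $\mathrm f_\theta(x)=\partial\eta(x,\theta)/\partial\theta$. The least-squares estimator $\hat\theta^N_{LS}$ is a minimizer over $\Theta$ of

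$$S_N(\theta)=\sum_{k=1}^N[Y_k-\eta(x_k,\theta)]^2\,.$$

Ties, here and in (1), may be resolved by any measurable rule based on the observations already made.

We use the following assumptions, with the labels of Pronzato (2010).

$\mathbf H_f$: For each $x\in\mathcal X$, the map $\theta\mapsto\mathrm f_\theta(x)$ is continuous on the interior of $\Theta$.

$\mathbf H_{\mathcal X}$-(i): $\mathcal X$ is finite. (This is in force throughout the paper.)

$\mathbf H_{\mathcal X}$-(iii): To each $\delta>0$ corresponds an $\epsilon(\delta)>0$ such that $\sum_{x\in J}[\eta(x,\theta)-\eta(x,\bar\theta)]^2>\epsilon(\delta)$ for all $J$ and all $\theta\in\Theta$ with $\|\theta-\bar\theta\|\ge\delta$.

$\mathbf H_{\mathcal X}$-(iv): $c_J(\bar\theta)>0$ for all $J$.

The original form of $\mathrm H_{\mathcal X}$-(iv) asks that the matrices $\sum_{x\in J}\mathrm f_{\bar\theta}(x)\mathrm f_{\bar\theta}^\top(x)$ have all their eigenvalues at least equal to some $\bar\gamma>0$. This is equivalent, since there are finitely many $J$. Pronzato's remaining assumption, $\mathrm H_{\mathcal X}$-(ii), is an eigenvalue bound uniform over $\Theta$ and will not be needed.

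We begin with a bound on the replication numbers that holds whatever parameter values are used.

**Lemma 1** *For any sequence $(\hat\theta^N)$ in $\Theta$, the design generated by (1) satisfies $r_N(x)\le N/p+1$ for all $x\in\mathcal X$ and $N\ge p$.*

Any $p-1$ points thus leave about $N/p$ observations or more to the others. By $\mathrm H_{\mathcal X}$-(iii), a wrong parameter value can nearly reproduce the true response at no more than $p-1$ points. Consistency follows from these two facts.

**Lemma 2** *In the model (4), let the design be generated by (1) with any $\Theta$-valued estimators $\hat\theta^N$ based on $Y_1,\ldots,Y_N$. Under $H_{\mathcal X}$-(iii), $\hat\theta^N_{LS}\to\bar\theta$ almost surely.*

We turn to optimality. The matrices $\mathrm M(\xi,\bar\theta)$ form a compact convex set containing a positive definite matrix, and $\log\det$ is strictly concave on positive definite matrices. The determinant therefore has a unique maximizer $\mathrm M^*=\mathrm M(\xi_D^*,\bar\theta)$ in this set, where $\xi_D^*$ is any $D$-optimal measure for $\bar\theta$. Define

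$$u_N=\left[\frac{P_N(\bar\theta)}{\det\mathrm M^*}\right]^{1/p},\qquad\text{so that}\qquad \frac{u_N}{N}=\left[\frac{\det\mathrm M(\xi_N,\bar\theta)}{\det\mathrm M^*}\right]^{1/p}\le1\,.$$

The ratio $u_N/N$ is the $D$-efficiency of $\xi_N$, and $u_N$ is the number of optimally allocated observations that would give the same determinant. The next lemma, which is deterministic, bounds from below what each new observation adds to $u_N$.

**Lemma 3** *Let the design be generated by (1) from any sequence $(\hat\theta^N)$ in $\Theta$. Suppose that, for each $N\ge p$, the numbers $a_N\ge0$ and $b_N>0$ satisfy*

$$a_N\,c_J(\bar\theta)\le c_J(\hat\theta^N)\le b_N\,c_J(\bar\theta)\quad\text{for all }J\,,\tag{5}$$

*and put $\rho_N=a_N/b_N$. Then*

$$u_{N+1}\ge u_N\left(1+\frac{p\,\rho_N}{u_N}\right)^{1/p}.\tag{6}$$

*If $\rho_N\to\rho>0$, then $\liminf_{N\to\infty}u_N/N\ge\rho$.*

Theorem 2 of Pronzato (2010) now follows.

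**Theorem 1** *In the model (4), let $\mathrm A_p(\theta)$ be non-singular for every $\theta\in\Theta$ and let the design be generated by (1) with $\hat\theta^N=\hat\theta^N_{LS}$ for $N\ge p$. Under $H_f$ and $H_{\mathcal X}$-(i), (iii), (iv), almost surely as $N\to\infty$,*

$$\hat\theta^N_{LS}\to\bar\theta\,,\qquad \mathrm M(\xi_N,\bar\theta)\to\mathrm M^*\qquad\text{and}\qquad\mathrm M(\xi_N,\hat\theta^N_{LS})\to\mathrm M^*\,.$$

*Proof.* The first limit is Lemma 2. Fix a sample path on which it holds. By $\mathrm H_{\mathcal X}$-(iv), we may take for $a_N$ and $b_N$ in (5) the smallest and the largest of the finitely many ratios $c_J(\hat\theta^N_{LS})/c_J(\bar\theta)$. The set $J=\{x_1,\ldots,x_p\}$ shows that $b_N>0$. By $\mathrm H_f$ all the ratios tend to 1, so Lemma 3 gives $u_N/N\to1$. Every limit point of $\mathrm M(\xi_N,\bar\theta)$ thus maximizes the determinant and equals $\mathrm M^*$, which proves the second limit. The third follows because $\mathrm f_{\hat\theta^N_{LS}}(x)\to\mathrm f_{\bar\theta}(x)$ for each of the finitely many $x$. ■

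**Remark 1** *The observation behind Lemma 1 is due to Freise et al. (2021a, Lemma 2.3; 2021b, Lemma 2.2); here it is read off from (3). Lemma 2 uses the standard comparison of sums of squares, see Wu (1981), with a martingale law of large numbers as in Freise et al. (2021b). The Cauchy–Binet expansion is a classical tool for $D$-optimality, see Fedorov (1972), and so is the bound relating efficiency to maximal variance that enters (6), see Atwood (1969). For known regressors, that is, for $\rho_N=1$, a recursion of the form (6) underlies the analysis of the greedy algorithm by Madan et al. (2019). Our contribution is the comparison (5), which carries this recursion over to the adaptive algorithm without any control of the conditioning of $\mathrm A_N(\theta)$.*

The next two remarks are by-products and play no part in the proof.

**Remark 2** *The recursion also gives a rate. For $t\ge0$, Taylor's formula gives $(1+pt)^{1/p}\ge1+t-(p-1)t^2/2$. Since $\rho_k\le 1$, (6) implies $u_{k+1}-u_k\ge\rho_k-(p-1)/(2u_k)$. Under the conditions of Theorem 1 we have $u_k/k\to1$, so that on almost every path*

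$$1-\frac{u_N}{N}\le\frac1N\sum_{k=p}^{N-1}(1-\rho_k)+\mathcal O\!\left(\frac{\log N}{N}\right).$$

*The first term bounds the cost of not knowing $\bar\theta$. The second bounds the cost of adding points one at a time.*

**Remark 3** *Pronzato (2010, Remark 4) mentions a variant in which the rank of $\mathrm M(\xi,\theta)$ does not depend on $\theta$, $H_{\mathcal X}$-(iv) is dropped, and identifiability is required only on sets of full rank. When $\mathrm f_\theta(x)$ is continuous on all of $\Theta$, this variant follows by using Lemma 3 twice. Each $c_J$ is then either identically zero or positive on the compact set $\Theta$, so (5) holds with positive constants, and Lemma 3 keeps $\det\mathrm M(\xi_N,\bar\theta)$ away from zero. By (3), there is an $\alpha>0$ such that, for each large $N$, some $J$ with $c_J(\bar\theta)>0$ has $r_N(z)\ge\alpha N$ for all $z\in J$. In the proof of Lemma 2, the lower bound (8) can then be replaced by $\alpha N\epsilon(\delta)$, which gives consistency. A second use of Lemma 3, now with $\rho_N\to1$, gives optimality.*

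# 4 Maximum-likelihood estimation in Bernoulli trials

Now let $Y_k\in\{0,1\}$ have success probability $\pi(x_k,\bar\theta)$ given the past. We keep the assumptions on $\Theta$, $\bar\theta$ and ties. Each $\pi(x,\cdot)$ is differentiable on $\Theta$ with values in $(0,1)$, and

$$\mathrm f_\theta(x)=\frac{\partial\pi(x,\theta)/\partial\theta}{\sqrt{\pi(x,\theta)[1-\pi(x,\theta)]}}\,.$$

The estimator $\hat\theta^N_{ML}$ maximizes over $\Theta$ the log-likelihood

$$L_N(\theta)=\sum_{k=1}^N\big\{Y_k\log\pi(x_k,\theta)+(1-Y_k)\log[1-\pi(x_k,\theta)]\big\}\,.$$

The squared difference of responses is replaced by the Kullback–Leibler divergence

$$\mathrm{KL}(x,\theta)=\pi(x,\bar\theta)\log\frac{\pi(x,\bar\theta)}{\pi(x,\theta)}+[1-\pi(x,\bar\theta)]\log\frac{1-\pi(x,\bar\theta)}{1-\pi(x,\theta)}\ \ge0\,,$$

and the identifiability condition becomes, as in Pronzato (2010):

$\mathbf H_{\mathcal X}$-(iii'): To each $\delta>0$ corresponds an $\epsilon(\delta)>0$ such that $\sum_{x\in J}\mathrm{KL}(x,\theta)>\epsilon(\delta)$ for all $J$ and all $\theta\in\Theta$ with $\|\theta-\bar\theta\|\ge\delta$.

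**Theorem 2** *Theorem 1 holds for Bernoulli trials, with $\hat\theta^N_{ML}$ in place of $\hat\theta^N_{LS}$ and $H_{\mathcal X}$-(iii') in place of $H_{\mathcal X}$-(iii).*

# 5 Examples

Pronzato (2010, Sect. 5) checks the assumptions for the three two-parameter models below. We use them to illustrate (5). Let $\rho(\theta)$ be the smallest of the ratios $c_J(\theta)/c_J(\bar\theta)$ divided by the largest, so that one may take $\rho_N=\rho(\hat\theta^N)$ in Lemma 3.

**Example 1:** Michaelis–Menten regression. For $\eta(x,\theta)=\theta_1x/(\theta_2+x)$ with $x,\theta_1,\theta_2>0$,

$$c_{\{x,z\}}(\theta)=\frac{\theta_1^2x^2z^2(x-z)^2}{(\theta_2+x)^4(\theta_2+z)^4}\,.$$

Since $(\bar\theta_2+x)/(\theta_2+x)$ lies between 1 and $\bar\theta_2/\theta_2$, we get $\rho(\theta)\ge\exp(-8\,|\log(\theta_2/\bar\theta_2)|)$.

**Example 2:** Exponential regression. For $\eta(x,\theta)=\theta_1\exp(-\theta_2x)$ with $\theta_1>0$, we have $c_{\{x,z\}}(\theta)=\theta_1^2(x-z)^2\exp[-2\theta_2(x+z)]$. If $\mathcal X$ lies in an interval of length $\ell$, then $\rho(\theta)\ge\exp(-4\ell\,|\theta_2-\bar\theta_2|)$.

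**Example 3:** Logistic regression. For $\pi(x,\theta)=1/[1+\exp(-\theta_1-\theta_2x)]$, we have $c_{\{x,z\}}(\theta)=(x-z)^2\,w(\theta_1+\theta_2x)\,w(\theta_1+\theta_2z)$ with $w(t)=e^t/(1+e^t)^2$. As $|(\log w)'|\le1$,

$$\rho(\theta)\ge\exp\Big(-4\max_{x\in\mathcal X}|\theta_1-\bar\theta_1+(\theta_2-\bar\theta_2)x|\Big)\,.$$

In each case the factor $(x-z)^2$ cancels from the ratios. The bounds therefore do not deteriorate when a grid on a fixed interval is refined, whereas the eigenvalue constant $\bar\gamma$ used in the original proof tends to zero.

# Appendix: proofs

*Proof of Lemma 1.* Evaluate $P_N$ and $G_N$ at $\hat\theta^N$. By (3), $r_N(x)G_N(x)$ is the sum of those terms of $P_N$ whose index $J$ contains $x$. Hence $r_N(x)G_N(x)\le P_N$ and, as each $J$ has $p$ elements, $\sum_xr_N(x)G_N(x)=pP_N$. Since $x_{N+1}$ maximizes $G_N$,

$$p\,r_N(x_{N+1})\,G_N(x_{N+1})\le pP_N=\sum_{x\in\mathcal X}r_N(x)G_N(x)\le N\,G_N(x_{N+1})\,.$$

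Here $G_N(x_{N+1})>0$ because $P_N>0$, so $r_N(x_{N+1})\le N/p$. A count can thus be increased at step $N$ only if it is at most $N/p$. As $r_p(x)\le1$ for all $x$, the lemma follows by induction on $N$. ■

*Proof of Lemma 2.* Put $\kappa(x,\theta)=[\eta(x,\theta)-\eta(x,\bar\theta)]^2$, $h(x,\theta)=2[\eta(x,\theta)-\eta(x,\bar\theta)]$ and $W_N(x)=\sum_{k\le N}\varepsilon_k\mathbf 1\{x_k=x\}$. Expanding the squares gives

$$S_N(\theta)-S_N(\bar\theta)=\sum_{x\in\mathcal X}r_N(x)\,\kappa(x,\theta)-\sum_{x\in\mathcal X}W_N(x)\,h(x,\theta)\,.\tag{7}$$

Since $x_k$ is determined by the past, $\sum_{k\le N}\varepsilon_k\mathbf 1\{x_k=x\}/k$ is a martingale, with second moment at most $\sigma^2\sum_k k^{-2}<\infty$. It therefore converges almost surely, and Kronecker's lemma gives $W_N(x)/N\to0$; see Shiryaev (1996) for both facts. As $\mathcal X$ is finite and $h$ is bounded, on an event of probability one the second sum in (7) is $o(N)$ uniformly in $\theta$.

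Let $\delta>0$ and $\|\theta-\bar\theta\|\ge\delta$. By $\mathrm H_{\mathcal X}$-(iii), at most $p-1$ points $x$ have $\kappa(x,\theta)\le\epsilon(\delta)/p$. By Lemma 1, the other points receive at least $N-(p-1)(N/p+1)>N/p-p$ observations. Since $\kappa\geq0$,

$$\sum_{x\in\mathcal X}r_N(x)\,\kappa(x,\theta)\ge\epsilon(\delta)\left(\frac N{p^2}-1\right).\tag{8}$$

On the event above and for all large $N$, (7) is thus positive simultaneously for all $\theta$ with $\|\theta-\bar\theta\|\ge\delta$. It is nonpositive at $\hat\theta^N_{LS}$, so $\|\hat\theta^N_{LS}-\bar\theta\|<\delta$. ■

*Proof of Lemma 3.* By (3), (5) and the choice of $x_{N+1}$, every $x\in\mathcal X$ satisfies

$$a_N\,G_N(x,\bar\theta)\le G_N(x,\hat\theta^N)\le G_N(x_{N+1},\hat\theta^N)\le b_N\,G_N(x_{N+1},\bar\theta)\,.$$

Average over $x$ with respect to $\xi_D^*$, divide by $b_NP_N(\bar\theta)$ and use (2). This gives

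$$\left(\frac{u_{N+1}}{u_N}\right)^p-1=\frac{G_N(x_{N+1},\bar\theta)}{P_N(\bar\theta)}\ge\rho_N\,\mathrm{tr}[\mathrm A_N^{-1}(\bar\theta)\mathrm M^*]\ge\frac{p\,\rho_N}{u_N}\,.$$

The last step is the arithmetic–geometric mean inequality for the eigenvalues of $\mathrm A_N^{-1}(\bar\theta)\mathrm M^*$, which are positive and have product $u_N^{-p}$. This proves (6).

Now let $\rho_N\to\rho>0$. The sequence $(u_N)$ is positive and nondecreasing. A finite limit $u$ would satisfy $u\ge u(1+p\rho/u)^{1/p}$ by (6), which is impossible, so $u_N\to\infty$. Since $(1+pt)^{1/p}=1+t+o(t)$ as $t\to0$, (6) yields

$$u_{N+1}-u_N\ge\rho+o(1)\,.$$

Summing over $N$ gives $u_N\ge\rho N+o(N)$. ■

*Proof of Theorem 2.* Put $\varepsilon_k=Y_k-\pi(x_k,\bar\theta)$, which is bounded and has mean zero given the past, and define $W_N(x)$ as before. Substituting $Y_k=\pi(x_k,\bar\theta)+\varepsilon_k$ shows that $L_N(\bar\theta)-L_N(\theta)$ equals the right-hand side of (7) with

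$$\kappa(x,\theta)=\mathrm{KL}(x,\theta)\,,\qquad h(x,\theta)=\log\frac{\pi(x,\theta)[1-\pi(x,\bar\theta)]}{\pi(x,\bar\theta)[1-\pi(x,\theta)]}\,.$$

This $\kappa$ is nonnegative, and $h$ is bounded because it is continuous on the compact set $\Theta$ for each $x$. The proof of Lemma 2, with $\mathrm H_{\mathcal X}$-(iii') in place of $\mathrm H_{\mathcal X}$-(iii), then gives $\hat\theta^N_{ML}\to\bar\theta$ almost surely. Lemmas 1 and 3 do not involve the distribution of the observations, so the proof of Theorem 1 applies unchanged. ■
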